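# Critical fractions for the continuous part of the conditioned spectral density of sparse Wishart matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Wishart matrix $M=c^{-1}\xi\xi^T$, where $\xi$ is $N\times\alpha N$ with independent Bernoulli$(c/N)$ entries, conditioned to have a fraction $k$ of its eigenvalues below $x>0$. Pérez Castillo and Metz left open whether the continuous part of its limiting spectral density disappears above a critical $k$. We prove that: (i) if $cx\le 9/2$, then for all $\alpha$ and $c$ the density is purely atomic on an interval $k_0<k\le1$, where it equals a convergent sum over finite trees; (ii) the constant $9/2$ is optimal, since for any larger fixed value of $cx$, any $3/4<\alpha<4/3$ and all large $c$, a continuous part survives for every $k$ above the typical fraction; (iii) for $\alpha=c=1$ and an open dense set of walls $x$, the continuous part appears exactly at the typical fraction, which cannot happen when $\alpha c^2\ne1$. The absence of a transition at the typical fraction is therefore not universal among sparse ensembles.

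---

Forcing an atypical number of eigenvalues to one side of a wall reorganizes the whole spectrum of a random matrix. The outcome is recorded by the *conditioned spectral density* (CSD). In invariant ensembles it follows from the Coulomb gas, and it changes shape when the imposed fraction crosses its typical value [1,2].

Sparse ensembles have no Coulomb gas, and their eigenvalue counts have mostly been studied with replicas [3,4]. Pérez Castillo and Metz [5] obtained the CSD in this way. They found no transition at the typical fraction and proposed this as a general feature of sparse matrices. For sparse Wishart matrices they also saw weight move from the continuous to the discrete spectrum as the fraction approaches one. They could not decide whether the continuous part vanishes at a critical value. Later replica work treats constraints on degrees [6] and on the whole spectral distribution function [7].

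The closest rigorous result is due to Bordenave, Sen and Virág [8]. Without conditioning, the limiting spectrum of an Erdős–Rényi graph has a continuous part exactly when the graph is supercritical. Large deviation principles are known for the local structure and the spectral measure of sparse graphs [9,10]. To our knowledge, they have not been used to determine the spectral type under an eigenvalue constraint.

In this Letter we prove that the critical fraction suggested in [5] exists at every connectivity and aspect ratio up to a sharp wall position. We construct counterexamples beyond that position. We also give examples whose transition lies exactly at the typical fraction. Complete proofs are in the Supplemental Information.

Let $\xi$ be an $N\times P$ matrix with $P=\lfloor\alpha N\rfloor$ and independent Bernoulli$(c/N)$ entries, and let $M=c^{-1}\xi\xi^T$. Fix $x>0$ and put
$$\theta=cx .$$
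The matrix $\xi$ defines a bipartite graph $G$ of rows and columns. For any such graph, $a$ and $b$ denote the numbers of rows and columns, and $\nu$ denotes the number of adjacency eigenvalues that are at least $\sqrt\theta$. The number of eigenvalues of $M$ smaller than $x$ is $\mathcal I_N(x)=N-\nu(G)$. The ratio $\mathcal I_N(x)/N$ converges in probability to a constant $k_{\rm typ}\in(0,1)$, because local convergence of graphs implies uniform convergence of spectral distribution functions (see [11, Theorem 1]).

Let $\rho_{N,k}$ be the expected empirical eigenvalue distribution of $M$ given $\mathcal I_N(x)=\lfloor kN\rfloor$. The CSD is *atomic* at $k$ if every weak limit point of $\rho_{N,k}$ is purely atomic. It *has a continuous part* if no limit point is purely atomic.

**Theorem 1.** *Let $\theta\le9/2$ and $\alpha,c>0$. There is $k_0<1$ such that for each $k\in(k_0,1]$ one can find $u,v>0$ and $q\ge0$ for which the numbers*
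$$\pi_T=\frac{u^{a(T)}v^{b(T)}q^{\nu(T)}}{c\,|\mathrm{Aut}\,T|},$$
*indexed by finite bipartite trees, satisfy*
$$\sum_T\pi_T\,\big(a(T),b(T),\nu(T)\big)=(1,\alpha,1-k),\tag{1}$$
*and, in total variation,*
$$\rho_{N,k}\longrightarrow\sum_T\pi_T\sum_{j=1}^{a(T)}\delta_{\lambda_j(T)} .\tag{2}$$
*Here $\lambda_j(T)$ are the eigenvalues of the Wishart matrix $c^{-1}\xi_T\xi_T^T$ of $T$.*

Thus the constraint destroys the giant component however large $c$ is, even though a positive fraction of the eigenvalues stays above the wall. The next result shows that $9/2$ cannot be increased.

**Theorem 2.** *The CSD has a continuous part for every $k\in(k_{\rm typ},1]$ in each of the following cases:*

*(a) $\theta>9/2$, $\;3/4<\alpha<4/3$ and $c\ge c_0(\alpha,\theta)$;*

*(b) $\alpha>1$, $\;\theta\ge\lfloor\alpha\rfloor+4$ and $c\ge c_0(\alpha,\theta)$;*

*(c) $\alpha c^2>1$ and $x>x_1(\alpha,c)$. One may take $x_1(2,2)=9$.*

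Near the typical fraction the answer depends on the local limit of $G$. This is the Galton–Watson tree in which a row has Poisson$(\alpha c)$ children and a column has Poisson$(c)$ children. It is almost surely finite when $\alpha c^2\le1$. In that case take independent copies $T_0,\dots,T_{\ell-1}$, rooted alternately at a row and at a column, and join their roots by a path. Let $D_\ell$ be the resulting change in $\nu$.

**Theorem 3.** *For $k$ in a sufficiently small neighborhood of $k_{\rm typ}$, depending on $\alpha,c,x$, the following hold.*

*(a) If $\alpha c^2<1$, the CSD is atomic.*

*(b) If $\alpha c^2>1$, the CSD has a continuous part.*

*(c) Suppose that $\alpha c^2=1$ and*
$$|\mathbb E D_\ell|>1\quad\text{for some even }\ell.\tag{3}$$
*Then the CSD has a continuous part if $(k_{\rm typ}-k)\,\mathbb ED_\ell>0$, and it is atomic otherwise.*

*Condition (3) holds, with $\mathbb ED_\ell>1$, for all sufficiently small $x$. If $\alpha=c=1$, it holds on an open dense set of $x\in(0,\infty)$.*

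Parts (a) and (b) confirm the picture of [5] away from the percolation line, as far as spectral type is concerned. Part (c) shows that it fails on that line. The transition there is a change of spectral type, and we do not claim that a gap opens.

Let $k_c$ be the infimum of those $k'\ge k_{\rm typ}$ for which the CSD is atomic throughout $(k',1]$.

**Corollary.** *If $\theta\le9/2$ and $\alpha c^2>1$, then $k_{\rm typ}<k_c<1$. For fixed $\alpha$ and $c\to\infty$, one has $k_c\ge1-O(c^{-1}\ln c)$, uniformly in $x$.*

Let us indicate where $9/2$ comes from. Three infinite paths joined at a vertex have spectral radius $3/\sqrt2$. Woo and Neumaier [12] showed that graphs below this value are essentially one-dimensional. For Theorem 1 we show that an arbitrary graph can be cut into bounded pieces with no eigenvalue above the wall. The cost is a small fraction of its vertex and edge count, plus a bounded number of vertices per eigenvalue above the wall. This makes an expansion in $q$ converge. Above $3/\sqrt2$, subdivided cubic graphs become admissible, and their extra edges outweigh all forests when $c$ is large. For Theorem 3 we show that the hard constraint acts locally as a weight $e^{y\nu}$. Condition (3) ensures that this weight changes the branching ratio at first order in $y$.

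In summary, the transition proposed in [5] occurs for all aspect ratios and connectivities precisely when $cx\le9/2$, and a transition of the same kind can occur at the typical fraction. In the ensemble $\alpha=c=2$ of [5], the continuous part vanishes above some $k_c<1$ when $x\le9/4$, and it survives up to $k=1$ when $x>9$. Our bounds do not decide the value $x=3$ plotted there. We also do not show that the spectral type changes only once on $(k_{\rm typ},1]$, or that the continuous part is absolutely continuous.

---

# Supplemental Information

## I. Conventions and quoted results

All graphs are bipartite, and isomorphisms preserve rows and columns. We write $|C|$ for the number of vertices of $C$. We write $\beta(C)$ for the number of edges, minus the number of vertices, plus the number of components. Put
$$t=\sqrt\theta,\qquad t_*=3/\sqrt2,\qquad p=c/N,\qquad w=p/(1-p),\qquad m=N-\lfloor kN\rfloor .$$
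Let $\mathbb P_m$ be the law of $G$ given $\nu=m$. We use $0^0=1$.

Sums over graphs run over isomorphism classes. The *weight* of a graph, possibly rooted or marked, is $u^av^b/|\mathrm{Aut}|$. Equivalently, one sums over labelled graphs with weight $u^av^b/(a!\,b!)$. An isomorphism class on $N$ rows and $P$ columns has probability
$$(1-p)^{NP}\,N!\,P!\;w^{|E|}/|\mathrm{Aut}|.\tag{S1}$$

The count $\nu$ is additive over components. By interlacing, deleting a vertex lowers it by $0$ or $1$. Hence changing the edges at one vertex changes $\nu$ by at most one.

A graph is *light* if $\nu=0$. Subgraphs of light graphs are light, by Perron–Frobenius. We bound spectral radii by the usual test: if $f>0$ and $Af\le sf$, the radius of the nonnegative matrix $A$ is at most $s$, and likewise with both inequalities reversed. The *star* is one row joined to $d=\lceil\theta\rceil$ columns. It has $\nu=1$.

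We quote two results on unimodular random rooted graphs. This class contains all local limits of uniformly rooted finite graphs.

**(A)** [8, Propositions 1.4 and 1.6 and Theorem 1.5, arXiv numbering]. The expected spectral measure of the adjacency operator is a weakly continuous function of the unimodular law. If a unimodular tree has at least two ends with positive probability, this measure is not purely atomic.

**(B)** [13, Theorem 6.2]. A unimodular infinite tree that almost surely has one or two ends has expected root degree $2$.

If $A$ is the adjacency matrix of $G$, the nonzero eigenvalues of $A^2/c$ are those of $M$, each taken twice. So a limit of $\rho_{N,k}$ is purely atomic exactly when the corresponding limit for $A$ is.

## II. The atomic phase

Throughout this section $t\le t_*$. A *spine* of a tree is an oriented path, with at least one vertex, that contains every vertex of degree at least three. The rest of the tree consists of paths hanging from the spine, called *legs*. Part (a) below is a weak form of the theorem in [12].

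**Lemma 1.** *(a) A light tree has maximum degree at most four and has a spine.*

*(b) For each $\epsilon>0$ there is $R$ with the following property. Every graph $C$ has a vertex set $S$ with*
$$|S|\le\epsilon\big(|C|+|E(C)|\big)+R\,\nu(C)$$
*such that each component of $C-S$ is light and has at most $R$ vertices.*

*Proof.* (a) The degree bound follows from $\sqrt5>t_*$. A tree without a spine contains a subtree formed by three paths leaving a vertex $o$, with two leaves attached to the far end of each. On this subtree let $f=2^{-j/2}$ at distance $j$ from $o$, and then halve $f$ at the six leaves. We get $Af=2\sqrt2f$ at those leaves and $Af=t_*f$ elsewhere. So the tree is not light.

(b) By (a), applied to a breadth-first spanning tree, a light ball of radius $r$ has at most $(2r+1)(8r+1)$ vertices. Choose $r_0$ with $(1+\epsilon)^{r_0}>(2r_0+1)(8r_0+1)$. Put $\Delta=\lceil2/\epsilon\rceil$, $R_1=(\Delta+1)^{r_0}$ and $R=(\Delta+1)R_1$.

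First delete the vertices of degree greater than $\Delta$. There are at most $\epsilon|E(C)|$ of them.

In what remains, take a maximal family of disjoint, mutually nonadjacent, connected induced subgraphs that are not light and have at most $R_1$ vertices each. By interlacing, the family has at most $\nu(C)$ members. Delete them and their neighbors, at most $R\,\nu(C)$ vertices in all. Now every connected subgraph on at most $R_1$ vertices is light. In particular, every ball of radius at most $r_0$ is light.

Pick a remaining vertex. By the choice of $r_0$, the balls around it satisfy $|B_{r+1}\setminus B_r|\le\epsilon|B_r|$ for some $r<r_0$. Delete $B_{r+1}\setminus B_r$, set $B_r$ aside, and repeat in the rest of the graph. This deletes at most $\epsilon|C|$ further vertices. ∎

Let $F_0(u,v)$ be the total weight of light trees, and let $\Omega=\{(u,v)\in(0,\infty)^2:F_0(u,v)<\infty\}$. This set contains all small $(u,v)$.

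**Lemma 2.** *The set $\Omega$ is open.*

*Proof.* If $t<2$, light trees have bounded degree and diameter, so $F_0$ is a polynomial. Let $t\ge2$ and $(u,v)\in\Omega$. All paths are light, so $uv<1$.

Let $Q_\ell$ be the total weight of light trees with a distinguished spine of $\ell$ vertices, and let $Q_0=1$. Cutting a spine edge gives $Q_{\ell+\ell'}\le Q_\ell Q_{\ell'}$. A vertex carries at most four legs, so $Q_1<\infty$ on $\{uv<1\}$. Hence each $Q_\ell$ is finite and continuous there.

Choose $J$ so that trees with a leg longer than $J$ contribute at most $1/4$ to $Q_1$. Spined trees with such a leg at the first or last spine vertex then contribute at most $Q_{\ell-1}/2$ to $Q_\ell$.

Every other spine arises from a maximal spine by removing at most $J$ vertices at each end. A light tree has at most $2\cdot3\cdot3=18$ maximal spines. Therefore, for every $L$,
$$\sum_{\ell=1}^LQ_\ell\le18(J+1)^2F_0+\frac12\sum_{\ell=1}^LQ_{\ell-1}.$$
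Thus $\sum_\ell Q_\ell<\infty$, and $Q_\ell<1$ for some $\ell$. This inequality persists near $(u,v)$. There, submultiplicativity gives $F_0\le\sum_jQ_j<\infty$. ∎

The next estimate covers all connected graphs, including those with cycles and those with eigenvalues above the wall.

**Lemma 3.** *For $(u,v)\in\Omega$ and $B>0$ there are $q_0,\gamma,K>0$ such that, for all $n$,*
$$\sum_{C\text{ connected},\,|C|=n}\Big(\frac Bn\Big)^{\beta(C)}\frac{u^{a}v^{b}q_0^{\nu}}{|\mathrm{Aut}\,C|}\le Ke^{-\gamma n}.$$

*Proof.* By Lemma 2, choose $\gamma\in(0,1]$ with $e^{5\gamma}(u,v)\in\Omega$. Put $(\tilde u,\tilde v)=e^{3\gamma}(u,v)$. The total weight $Z_*$ of rooted light trees at the point $e^{\gamma}(\tilde u,\tilde v)$ is finite. Choose $z\in(0,1]$ with $z(\tilde u+\tilde v)e^{\gamma+Z_*}\le\gamma$.

A *marked tree* is a pair $(T,S)$ with $T-S$ light. Give it its weight at $(\tilde u,\tilde v)$, multiplied by $z^{|S|}$. Let $Y_h$ and $Z_h$ be the total weights of rooted marked trees of height less than $h$, with the root inside and outside $S$ respectively. Decompose at the root in the first case, and at the root's component in $T-S$ in the second. This gives
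$$Y_{h+1}\le z(\tilde u+\tilde v)e^{Y_h+Z_h},\qquad Z_{h+1}\le\sum_{T\text{ light}}\frac{|T|\,\tilde u^a\tilde v^b\,e^{|T|Y_h}}{|\mathrm{Aut}\,T|}.$$
By induction, $Y_h\le\gamma$ and $Z_h\le Z_*$. So all marked trees together weigh at most $\gamma+Z_*$.

Put $\zeta=ze^{-3B}$ and choose $\epsilon$ with $\zeta^{-\epsilon}\le e^\gamma$. Take $R$ from Lemma 1(b) and set $q_0=\zeta^R$. For a connected $C$ on $n$ vertices, that lemma gives $S$ with $|S|\le\epsilon(2n+\beta)+R\nu$. Consequently
$$q_0^{\nu}\le\zeta^{|S|}e^{\gamma(2n+\beta)}.$$

Choose a spanning tree $T$ of $C$ that contains a spanning tree of each component of $C-S$. Then $(T,S)$ is a marked tree. Each of the $\beta$ other edges either meets $S$ or lies inside a component of $T-S$. Given $(T,S)$, there are at most $n(|S|+R)$ candidates for these edges. Summing $(e^\gamma B/n)^\beta$ over subsets of the candidates gives at most $e^{3B(|S|+R)}$.

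Since $\zeta e^{3B}=z$, the sum in the lemma is at most $e^{3BR}(\gamma+Z_*)e^{-\gamma n}$. ∎

**Proof of Theorem 1.** *Solving (1).* The function $F_0/c-\ln u-\alpha\ln v$ is lower semicontinuous. Its sublevel sets in $(0,\infty)^2$ are compact, because $F_0\ge u+v$. So it has a minimizer $(u_0,v_0)\in\Omega$. As $\Omega$ is open, the minimizer satisfies $u\partial_uF_0=c$ and $v\partial_vF_0=\alpha c$.

Apply Lemma 3 with $B=2c(1+\alpha)$ at a point $(u_1,v_1)\in\Omega$ with $u_1>u_0$ and $v_1>v_0$. It shows that the series over all trees,
$$F(u,v,q)=\sum_T\frac{u^av^bq^\nu}{|\mathrm{Aut}\,T|},$$
is analytic for $|u|<u_1$, $|v|<v_1$, $|q|<q_0$. Its Hessian in $(\ln u,\ln v)$ at $(u_0,v_0,0)$ is positive definite, owing to the two one-vertex trees.

By the implicit function theorem, the first two equations in (1) have a solution $(u(q),v(q))$ near $(u_0,v_0)$ for small $q\ge0$. Along this solution, $q\partial_qF/c$ is continuous, zero at $q=0$ and positive for $q>0$. So it takes every sufficiently small nonnegative value $1-k$.

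*Convergence.* We use the standard representation of component counts by conditioned Poisson variables [14]. For connected $C$ with $a\le N$ and $b\le P$, let $X_C$ be independent Poisson variables with means
$$\omega_C=w^{\beta(C)-1}u^av^bq^\nu/|\mathrm{Aut}\,C|.$$
Let $\mathcal E$ be the event $\sum_CX_C\,(a,b,\nu)=(N,P,m)$. By (S1), the law of $(X_C)$ given $\mathcal E$ is the law of the component counts under $\mathbb P_m$.

For trees, $\omega_T=(N-c)\pi_T$. For large $N$ we have $w\le B/n$ for all $n\le N+P$. Lemma 3 therefore gives
$$\sum_{\beta(C)\ge1}\omega_C\le\sum_n\frac nB\,Ke^{-\gamma n}=O(1).$$

We claim that $\mathbb P(\mathcal E)=e^{-o(N)}$. Prescribe $X_T=\lfloor N\pi_T\rfloor$ for trees with at most $L$ vertices, and $X_C=0$ for all other $C$. By (1), this misses $(N,P,m)$ by at most $\epsilon_LN$ for large $N$, where $\epsilon_L\to0$.

The isolated row, the isolated column and the star have vectors $(1,0,0)$, $(0,1,0)$ and $(1,d,1)$. These form a basis of $\mathbb Z^3$, so the error can be removed by changing their counts by $O(\epsilon_LN)$. The star is needed only when $k<1$, and then $q>0$. Thus each adjusted count has mean of order $N$. The resulting configuration lies in $\mathcal E$ and has probability at least $e^{-O(\epsilon_L)N-o(N)}$. This proves the claim.

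Each event $|X_T/N-\pi_T|>\epsilon$ is exponentially unlikely for the Poisson variables. Hence $X_T/N\to\pi_T$ in $\mathbb P_m$-probability. Since $\sum_Ta(T)\pi_T=1$, these components account for all rows in the limit, and (2) follows. ∎

## III. Survival of the continuous part

From now on $\theta>0$ is arbitrary. Define
$$\Psi(k)=\limsup_{N\to\infty}-\frac1N\ln\mathbb P(\nu=m).$$

Let $X_r$, $X_c$ and $X_*$ count the isolated rows, isolated columns and star components of $G$. Let $\sigma$ be the operation on isomorphism classes that builds one star out of isolated vertices. It is injective and raises $\nu$ by one. When the three counts are of order $N$, (S1) shows that $\sigma$ multiplies probabilities by
$$\frac{w^dX_r\binom{X_c}{d}}{X_*+1}=e^{-y_N}\big(1+O(1/N)\big),\qquad e^{y_N}:=\frac{d!\,X_*}{w^dX_rX_c^d}.\tag{S2}$$
Without conditioning, the three counts divided by $N$ converge to $e^{-\alpha c}$, $\alpha e^{-c}$ and $e^{-\alpha c}(\alpha ce^{-c})^d/d!$. In particular, $y_N\to0$.

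**Lemma 4.** *(a) $\mathbb P(\nu\le m)\,\mathbb P(\nu\ge m)\le(N+1)\,\mathbb P(\nu=m)$.*

*(b) If $k>k_{\rm typ}$, then $\Psi(k)\le\min\{\Psi(1),\alpha ck\}$.*

*(c) $\Psi(k_{\rm typ})=0$, and $\Psi(k)\to0$ as $k\to k_{\rm typ}$.*

*Proof.* (a) Take independent copies $\xi,\xi'$ and replace the rows of $\xi$ by those of $\xi'$ one at a time. Each of the $N+1$ matrices has the original law, and $\nu$ moves by at most one per step. If $\nu(\xi)\le m\le\nu(\xi')$, one of them has $\nu=m$.

(b) Here $\mathbb P(\nu\ge m)\to1$. The event $\nu\le m$ holds if $\nu=0$, and also if the first $\lfloor kN\rfloor$ rows vanish. Apply (a).

(c) Apply $\sigma^{\pm\lceil2\epsilon N\rceil}$ to typical graphs, for small $\epsilon$. By (S2), both tails in (a) are at least $e^{-O(\epsilon)N}$ when $|k-k_{\rm typ}|\le\epsilon$. ∎

Let $\mathcal L_r^N$ and $\mathcal L_c^N$ be the empirical laws of $G$ rooted at a uniform row and at a uniform column. They are random probability measures on rooted graphs.

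**Lemma 5.** *Suppose $\Psi(k)<\infty$. Under $\mathbb P_m$, the degree of a uniform vertex is uniformly integrable and $(\mathcal L_r^N,\mathcal L_c^N)$ is tight. Every limit in distribution $(\mathcal L_r,\mathcal L_c)$ is almost surely supported on trees.*

*Moreover, fix $\epsilon>0$ and finitely many finite rooted trees. If $\Psi(k)$ is small enough, their masses under $(\mathcal L_r,\mathcal L_c)$ are almost surely within $\epsilon$ of their Galton–Watson values.*

*Proof.* Fix $K>\Psi(k)$. Events of probability at most $e^{-KN}$ are exponentially unlikely under $\mathbb P_m$. Outside such an event, $G$ has $O(N)$ edges.

A given set of at most $\epsilon N$ vertices meets $\eta N$ or more edges with probability at most $(e\epsilon c(1+\alpha)/\eta)^{\eta N}$. There are at most $2^{N+P}$ sets. So for each $\eta$ there is $\epsilon$ such that no such set exists, except with probability $e^{-KN}$. Applied to the vertices of large degree, this gives uniform integrability. Applied repeatedly to their neighborhoods, it gives tightness.

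The expected number of cycles of length at most $\ell$ is bounded by a constant $K_\ell$. The probability of $j$ disjoint such cycles is at most $K_\ell^j/j!$, which is superexponentially small for $j$ of order $N$. Together with tightness, this shows that the limits are supported on trees.

Finally, changing one entry of $\xi$ changes the number $X_T$ of components isomorphic to $T$ by at most two. The Bernstein form of the bounded differences inequality [15] gives
$$\mathbb P(|X_T-\mathbb EX_T|\ge s)\le2\exp\big(-s^2/(8NPp+4s/3)\big).$$
Taking $s$ to be a small multiple of $N$ proves the last statement. ∎

By (A), each limit point of $\rho_{N,k}$ is determined by a unimodular law $\bar{\mathcal L}=\mathbb E(\mathcal L_r+\alpha\mathcal L_c)/(1+\alpha)$ obtained along a subsequence.

Put $\phi(r)=r-1-\ln r$ and
$$\Phi=\sup\big\{\alpha c(1-r)(1-s)-\phi(r)-\alpha\phi(s)\;:\;r,s>0,\ \alpha c^2rs\le1\big\}.$$
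The choice $r=1/c$, $s=1/(\alpha c)$ gives
$$\Phi\ge\alpha c-(1+\alpha)\ln c-\alpha\ln\alpha-1/c.\tag{S3}$$

**Lemma 6.** *If $\Psi(k)<\Phi$, the CSD has a continuous part at $k$. If $\alpha c^2>1$, then $\Phi>0$.*

*Proof.* Let $U=cr$ and $V=\alpha cs$, so that $UV\le1$. Put $u=Ue^{-V}$ and $v=Ve^{-U}$. The two-type Poisson branching process with means $V$ and $U$ dies out. Hence row-rooted trees have total weight $U$, and column-rooted trees have total weight $V$. Edge-rooted trees have weight $UV$. A tree has one more vertex than edges, so unrooted trees have weight $U+V-UV$.

By (S1) and the exponential formula,
$$\mathbb P(\beta=0)\le(1-p)^{NP}N!\,P!\,w^{N+P}u^{-N}v^{-P}e^{(U+V-UV)/w}.$$
Stirling's formula and optimization over $r,s$ give $\mathbb P(\beta=0)\le e^{-\Phi N+o(N)}$.

Every graph is a forest plus $\beta$ edges, so
$$\mathbb P(\beta\le\eta N)\le\mathbb P(\beta=0)\sum_{j\le\eta N}\frac{(NPw)^j}{j!}.$$
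The exponential rate of the last sum tends to zero with $\eta$. Therefore, if $\Psi(k)<\Phi$, then $\mathbb P_m(\beta>\eta N)\to1$ for some $\eta>0$.

The ratio $\beta(G)/(N+P)$ is the average over vertices $o$ of $\frac12\deg o-1+|C(o)|^{-1}$, where $C(o)$ is the component of $o$. The last term is bounded and continuous in the local topology. By Lemma 5, the whole expression has positive mean under $\bar{\mathcal L}$. Finite trees contribute zero, since their root is uniform. So the mean degree on infinite trees exceeds $2$, and (B) and (A) give a continuous part.

If $\alpha c^2>1$, the intermediate value theorem provides $r,s<1$ with $\alpha c^2rs=1$ and $(1-r)^2/r=\alpha(1-s)^2/s$. Both sides of the last equation then equal $\alpha c(1-r)(1-s)$. Since $\phi(r)<(1-r)^2/(2r)$ on $(0,1)$, we get $\Phi>0$. ∎

Lemmas 4(c) and 6 prove **Theorem 3(b)**. Lemmas 4(b) and 6 give $k_c\ge\Phi/(\alpha c)$. With Theorem 1 and (S3), these two facts prove the **Corollary**.

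**Proof of Theorem 2.** By Lemmas 4(b) and 6, it suffices to show that $\Psi(1)<\Phi$.

*Cases (a) and (b).* We construct many light graphs with more edges than vertices, using edge subdivision in the manner of Hoffman and Smith [16]. Choose $L$ with $t_*(1+2^{-L})<t$. Let $h=\lfloor\eta N\rfloor$, where $\eta>0$ is small and depends only on $\alpha$ and $L$.

Take a simple cubic graph on $2h$ vertices, regarded as rows, and replace each edge by a path of length $2L$. At position $j$ on such a path put
$$f=2^{-j/2}+2^{-(2L-j)/2}.$$
Then $Af=t_*f$ inside the paths. At the original vertices,
$$Af=t_*(1+2^{1-L})\le t_*(1+2^{-L})f.$$
So this graph is light. It has $(3L-1)h$ rows, $3Lh$ columns, and $h$ more edges than vertices.

We arrange the remaining $N'$ rows and $P'$ columns into one light tree.

In case (a), $P'/N'$ stays in a compact subset of $(3/4,4/3)$ if $\eta$ is small. Suppose $P'\ge N'$; otherwise exchange the two types. Take an alternating path with $N'$ rows and $N'$ columns. Attach the extra columns as leaves, using only every third row and at most one leaf per row. The periodic vector $(\sqrt2,1,1,\dots)$ on the rows bounds the squared spectral radius by $3+\sqrt2<9/2$.

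In case (b), $1<P'/N'<\lfloor\alpha\rfloor+1$ if $\eta$ is small. Use the same path with at most $\lfloor\alpha\rfloor$ leaves per row. The matrix $\xi\xi^T$ of this tree is entrywise at most $(\lfloor\alpha\rfloor+2)I$ plus the adjacency matrix of a finite path. Its norm is therefore less than $\lfloor\alpha\rfloor+4$.

The full graph is light and has $N+P+h-1$ edges. The number of labelled cubic graphs on $2h$ vertices is asymptotic to $e^{-2}(6h)!/\big((3h)!\,2^{3h}6^{2h}\big)$ [17]. So the sum of $1/|\mathrm{Aut}|$ over their isomorphism classes is at least $h^he^{-O(h)}$. The tree has bounded degree and thus $e^{O(N)}$ automorphisms.

We therefore obtain at least $N^{N+P+h}e^{-KN}$ labelled light graphs, with $K$ independent of $c$. It follows that
$$\Psi(1)\le\alpha c-(1+\alpha+\eta)\ln c+K.$$
By (S3), this is less than $\Phi$ for large $c$.

*Case (c).* A graph with row degrees at most $d_1$ and column degrees at most $d_2$ is light if $d_1d_2<\theta$. The degree conditions are decreasing events, so Harris's inequality gives
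$$\Psi(1)\le-\ln\mathbb P\big(\mathrm{Poi}(\alpha c)\le d_1\big)-\alpha\ln\mathbb P\big(\mathrm{Poi}(c)\le d_2\big).$$
The right side tends to zero as $d_1,d_2\to\infty$, while $\Phi>0$.

For $\alpha=c=2$ and $x>9$, take $(d_1,d_2)=(6,3)$. Then
$$\Psi(1)\le8-\ln\frac{437}9-2\ln\frac{19}3<0.43 .$$
The choice $(r,s)=(3/10,5/12)$ gives $\Phi>0.54$. ∎

## IV. The neighborhood of the typical fraction

Take $k$ close to $k_{\rm typ}$. By Lemmas 4(c) and 5, the counts $X_r,X_c,X_*$ exceed a fixed positive multiple of $N$ with $\mathbb P_m$-probability tending to one. Fix a subsequential limit $(\mathcal L_r,\mathcal L_c)$. Then $y_N$ converges, jointly with the empirical laws, to a function $y$ of this limit.

The variable $y$ may be random. It is bounded by a constant that tends to zero as $k\to k_{\rm typ}$, and it vanishes at $k=k_{\rm typ}$. We claim that, almost surely,
$$(k_{\rm typ}-k)\,y\ge0 .\tag{S4}$$
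Suppose that $k>k_{\rm typ}$ and that $y>2\epsilon$ with positive probability. Apply $\sigma^{-j}$ to the graphs with $\nu=m$ and $y_N>2\epsilon$, where $j$ is a sufficiently small multiple of $N$. By (S2), this multiplies their probability by at least $e^{\epsilon j}$. So $\mathbb P(\nu\le m)/\mathbb P(\nu=m)$ grows exponentially along the subsequence. This contradicts Lemma 4(a), since $\mathbb P(\nu\ge m)\to1$. The case $k<k_{\rm typ}$ is symmetric.

The next lemma is an insertion identity of the kind used for Gibbs point processes [18]. A *ball event* prescribes the isomorphism class of a ball of radius at least one around the root. A *local event* is a countable disjoint union of ball events.

Let $H$ be a finite tree with a local event $B_j$ at each vertex $j$. An embedding of $H$ in a graph is *good* if, once its edges are erased, the graph rooted at the image of each $j$ belongs to $B_j$. Let $\Lambda_H$ be the $\mathcal L_r$-expected number of good embeddings that send a fixed row of $H$ to the root. Equivalently, $\Lambda_H$ is $\alpha$ times the corresponding number for a column. Write $\mathcal L_j$ for $\mathcal L_r$ or $\mathcal L_c$ according to the type of $j$.

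**Lemma 7.** *Let $H'$ be a subtree of $H$, possibly empty, such that $B_j$ consists of a single finite rooted tree for each $j\in H'$. Let $D$ be the change in $\nu$ when these trees are joined along $H'$. Then, almost surely,*
$$\Lambda_H=c^{|E(H)|}\alpha^{b(H)}e^{yD+\vartheta}\prod_{j\in H}\mathcal L_j(B_j)\qquad\text{with}\quad|\vartheta|\le|y|\,|E(H)\setminus E(H')| .$$

*Proof.* By countable additivity, we may assume that all $B_j$ are ball events. Put $n=|H|$, and let $\mathcal N(G)$ count the good embeddings. Then $\mathcal N/N$ is the empirical mean of a bounded local function, so it converges to $\Lambda_H$.

Consider the injective type-preserving maps from the vertices of $H$ to $G$ that send edges to non-edges and send each $j$ to a vertex satisfying $B_j$. Let $\mathcal N_s(G)$ count those for which inserting the edges of $H$ changes $\nu$ by $s$. Only $|s|\le n-1$ occurs.

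Let $g\ge0$ be a bounded Lipschitz function of finitely many empirical ball frequencies. Assume it vanishes unless $X_r,X_c,X_*$ exceed a fixed positive multiple of $N$. Changing one edge changes the number of vertices with a prescribed ball by $O(1)$, so it changes $g$ by $O(1/N)$. Erasing the embedded edges gives
$$\mathbb E[g\,\mathcal N;\nu=m]=w^{n-1}\sum_s\mathbb E[g\,\mathcal N_s;\nu=m-s]+O\big(\mathbb P(\nu=m)\big).$$
For the error term we used (S2): graphs with $\nu=m-s$ and all three counts of order $N$ have total probability $O(\mathbb P(\nu=m))$.

Now apply $\sigma^s$ in the term indexed by $s$. It alters only components with $O(1)$ vertices in total, so it changes $\mathcal N_s$ by $O(N^{n-1})$. By (S2),
$$\mathbb E_m\Big[g\,\frac{\mathcal N}N\Big]=c^{n-1}\,\mathbb E_m\Big[g\sum_se^{sy_N}\frac{\mathcal N_s}{N^n}\Big]+o(1).$$

We have $N^{-n}\sum_s\mathcal N_s=\alpha^{b(H)}\prod_j\mathcal L_j^N(B_j)+o(1)$. For all but $O(N^{n-1})$ of the maps, the vertices of $H'$ land in distinct components. For those maps $|s-D|\le|E(H)\setminus E(H')|$. Letting $N\to\infty$ gives the asserted upper and lower bounds, integrated against $g$. As $g$ is arbitrary, they hold almost surely. ∎

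On the event $y=0$, apply the lemma with $H$ a vertex joined to any number of leaves. The factorial moments show that the subtrees at the children of a row form a Poisson process of intensity $\alpha c\,\mathcal L_c$. Those at the children of a column have intensity $c\,\mathcal L_r$. Thus the limit is the unconditioned Galton–Watson law on this event.

**Proof of Theorem 3(a) and (c).** Let $\tau_R$ be the $\mathcal L_r$-probability that the tree has height at least $R$. This sequence is nonincreasing. It is positive by Lemma 7 applied to paths.

For even $\ell$, let $W$ count the vertices at depth $\ell$ whose descendant tree has height at least $R$. The event $W\ge1$ says that the whole tree has height at least $R+\ell$. Lemma 7, applied to unions of two paths, gives $\mathcal L_r[W(W-1)]\le K\tau_R^2$ with $K$ independent of $R$. Hence
$$\mathcal L_r[W]-K\tau_R^2\le\tau_{R+\ell}\le\mathcal L_r[W].\tag{S5}$$

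The limit $\tau_\infty$ decides the spectral type. If $\tau_\infty=0$ almost surely, then $\bar{\mathcal L}$ is supported on finite trees, and its spectral measure is purely atomic. Suppose instead that $\tau_\infty>0$ with positive probability. Apply Lemma 7 to a path row–column–row with height at least $R$ at both ends, and let $R\to\infty$. This shows that $\bar{\mathcal L}$ charges trees with at least two ends, so (A) gives a continuous part.

If $\alpha c^2<1$, take $\ell=2$ and $H'$ empty. Then $\tau_{R+2}\le\alpha c^2e^{2|y|}\tau_R$, and the factor is less than one for $k$ near $k_{\rm typ}$. This proves (a).

Now let $\alpha c^2=1$ and assume (3). Let $\varsigma$ be the sign of $\mathbb ED_\ell$, and put $y'=\varsigma y$. For rooted trees $T_0,\dots,T_{\ell-1}$ define
$$\tilde D=\begin{cases}\varsigma D_\ell-1&\text{if each }T_j\text{ has at most }L\text{ vertices},\\-\ell&\text{otherwise}.\end{cases}$$
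Then $|\tilde D|\le\ell$. Critical Galton–Watson trees are finite, so we can fix $L$ such that $\tilde D$ has Galton–Watson mean $2\kappa>0$.

Let $\langle\cdot\rangle$ denote the average over independent $T_j$ with laws alternately $\mathcal L_r$ and $\mathcal L_c$. The mean $\langle\tilde D\rangle$ is a polynomial in the masses of finitely many finite trees. By Lemmas 4(c) and 5, $\langle\tilde D\rangle\ge\kappa$ almost surely for $k$ near $k_{\rm typ}$.

Apply Lemma 7 to the path with vertices $0,\dots,\ell$, whose prefactor is $(\alpha c^2)^{\ell/2}=1$. Take $H'$ to be the first $\ell$ vertices in the first case of the definition of $\tilde D$, and empty in the second. With $Z=\langle e^{y'\tilde D}\rangle$, we obtain
$$\mathcal L_r[W]\ge Z\tau_R\ \text{ if }y'>0,\qquad\mathcal L_r[W]\le Z\tau_R\ \text{ if }y'<0 .$$
There are three cases.

- If $y'<0$, then $Z\le1+\kappa y'+\ell^2y'^2<1$, because $|y|$ is small. By (S5), $\tau_\infty=0$.
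- If $y'=0$, the limit is the critical Galton–Watson tree, and again $\tau_\infty=0$.
- If $y'>0$, Jensen's inequality gives $Z>1$. If $\tau_R$ tended to zero, (S5) would force $\tau_{R+\ell}>\tau_R$ for large $R$, which is impossible. So $\tau_\infty>0$.

If $\varsigma(k_{\rm typ}-k)\le0$, then $y'\le0$ almost surely, by (S4) and because $y=0$ at $k_{\rm typ}$. The CSD is then atomic.

If $\varsigma(k_{\rm typ}-k)>0$, then $y'\ge0$ almost surely. If $y'$ vanished almost surely, the local limit would be the unconditioned law on finite trees. Additivity of $\nu$ would then give $m/N\to1-k_{\rm typ}$, which is false. So $y'>0$ with positive probability, and the CSD has a continuous part. ∎

**Condition (3) for small $x$.** The number of positive eigenvalues of a forest equals its matching number. So, as $x\downarrow0$, $D_\ell$ tends to the increase in matching number caused by the joining path. This increase is at least the number of $j$ for which $T_{2j}$ and $T_{2j+1}$ are both single vertices. Since $|D_\ell|<\ell$, dominated convergence gives
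$$\lim_{x\downarrow0}\mathbb ED_\ell\ge\frac\ell2\,e^{-(1+\alpha)c},$$
which exceeds one for large $\ell$.

**Condition (3) on an open dense set.** Let $\alpha=c=1$, so that every vertex has Poisson$(1)$ children. We show that $\mathbb ED_\ell$ has a large jump at each positive eigenvalue $t$ of a finite tree.

These eigenvalues are dense in $(0,\infty)$. Indeed, take an alternating path through $n$ rows and add leaves so that every row has degree $r\ge2$. The resulting tree has the squared eigenvalues $r+2\cos\big(j\pi/(n+1)\big)$, $1\le j\le n$.

Fix such a $t$. Call a rooted tree *essential* if some eigenvector for $t$ is nonzero at its root. The Galton–Watson tree is essential with some probability $p_0>0$. Call $j$ *blocking* if the subtree at some child of the root of $T_j$ is essential. This has probability $1-e^{-p_0}$.

Restrict the $t$-eigenspace of the joined tree to the joining path. The kernel of this map is the direct sum of the spaces of $t$-eigenvectors of the $T_j$ that vanish at the root. Its dimension is
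$$\sum_j\mathrm{mult}_t(T_j)-\#\{j:T_j\text{ essential}\}.$$

Next we bound the image. If $j$ is not blocking, the value $f(j)$ of an eigenvector determines its values at the children of $j$ in $T_j$. This is because two solutions on a child's subtree differ by an eigenvector of that subtree, which vanishes at the child. The eigenvalue equation at $j$ then determines $f(j+1)$ from $f(j)$ and $f(j-1)$, with $f(-1)=0$. So the image has dimension at most $1+\#\{j\text{ blocking}\}$.

For any graph, $\nu(t)-\nu(t+)$ is the multiplicity of $t$. Therefore
$$\mathbb ED_\ell(t)-\mathbb ED_\ell(t+)\le1-\ell\,(p_0-1+e^{-p_0}),$$
and the right side is less than $-2$ for large even $\ell$. By dominated convergence, $\mathbb ED_\ell$ is left-continuous with right limits. Hence $|\mathbb ED_\ell|>1$ on an open interval with endpoint $t$. The union of these intervals is open and dense, which completes the proof of Theorem 3. ∎
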